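# Frozen constraint preconditioners for convex quadratic programming: additive iteration bounds and constraints of small treewidth

Claude

*Autonomous unpublished manuscript*

**Summary**

Constraint preconditioners (CPs) allow an interior point method to solve a convex quadratic program without factorizing its Hessian. The standard bounds are of order $\sqrt n$ factorizations and $\sqrt{n\kappa}$ preconditioned iterations per digit of accuracy. Here $n$ is the number of variables and $\kappa$ is the condition number of the Hessian relative to its approximation in the CP. We show that the two square roots need not multiply. Given a centered feasible point and a bound on $\kappa$, a deterministic method halves the bound on the objective error with one CP factorization, $O(\sqrt\kappa)$ Hessian products, and $O(\sqrt n+\sqrt\kappa)$ CP solves.

Suppose further that the approximation is diagonal and that a tree decomposition of width $\tau$ is given for the row graph of the constraints. A randomized implementation then needs $\widetilde O(n\tau^{\omega-1}+\sqrt\kappa\,n\tau)$ operations per halving besides the Hessian products, whatever the sparsity pattern of the Hessian; $\omega$ is the exponent of matrix multiplication. Up to logarithmic factors, this is the usual bound for solving a single KKT system by constraint-preconditioned conjugate gradients. For linear programs, it lowers the known exponent of $\tau$ from $(\omega+1)/2$ to $\omega-1$. The results extend to smooth convex objectives. All of them assume exact arithmetic.

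**KEYWORDS**

complexity, constraint preconditioners, interior point methods, KKT linear systems, treewidth

## 1 | INTRODUCTION

This paper concerns the linear algebra needed to solve

$$
\text{minimize } f(x)\quad\text{subject to } Ax=b,\ \ x\ge 0, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $f$ is convex and differentiable on $\mathbb R^n$. The main example is convex quadratic programming (QP), with $f(x)=\frac12x^TQx+c^Tx$. In that case, every iteration of an interior point (IP) method solves a Karush-Kuhn-Tucker (KKT) system with the first of the matrices

$$
\begin{bmatrix}\Theta+Q&A^T\\ A&0\end{bmatrix},\qquad
\begin{bmatrix}\Theta+M&A^T\\ A&0\end{bmatrix}, \tag{2}
$$

where $\Theta$ is positive diagonal and changes with the iteration. The second matrix is a constraint preconditioner (CP). When $M$ is diagonal, only $A(\Theta+M)^{-1}A^T$ has to be factorized, and $Q$ is used only in products. If $M/\kappa\preceq Q\preceq M$ on the null space of $A$, the preconditioned conjugate gradient (PCG) method gains a digit in $O(\sqrt\kappa)$ iterations for every $\Theta$.[1,2]

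A path-following method halves the duality gap in $O(\sqrt n)$ Newton steps.[3] The resulting bounds per halving are of order $\sqrt n$ factorizations and $\sqrt{n\kappa}$ PCG iterations. Since the factorizations may dominate the running time, Bellavia et al.[4] and Bergamaschi et al.[5] keep a seed CP for several IP iterations and correct it by low-rank updates. The latter work uses BFGS-like updates, bounds the spectrum for each system, and leaves open when the seed should be recomputed. Reuse of factorizations is also studied in recent works.[6,7] The question behind these techniques is how much work a whole QP requires when $Q$ is kept out of the factorization.

Exchanging the two loops does not remove the product $\sqrt{n\kappa}$. An accelerated projected gradient method[8] needs only $O(\sqrt\kappa)$ products with $Q$ per halving, which is the optimal order for large unconstrained problems.[9] However, each of its steps solves a QP with Hessian $M$.

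Faster IP implementations are known in complexity theory. Dense linear programs can be solved in matrix multiplication time; this was shown for the current value of the exponent $\omega$ by Cohen et al.[10] and recently for every value.[11] If the graph of $AA^T$ has a given tree decomposition of width $\tau$, Dong et al.[12] solve linear programs to accuracy $\varepsilon$ in $\widetilde O(n\tau^2\log(1/\varepsilon))$ operations. Gu and Song[13] reduce $\tau^2$ to $\tau^{(\omega+1)/2}$, whereas one factorization costs $\widetilde O(n\tau^{\omega-1})$. The extension to QP by Gu et al.[14] requires $Q$ to have small treewidth or low rank as well.

We prove two results. Both assume exact arithmetic, a known bound $\kappa$, and a centered starting point, which a penalty formulation can supply. Let $\Lambda$ be the required number of halvings of the error bound.

The first result is the last row of Table 1. It holds for every $A$ and every choice of $M$ as above. The method is deterministic, and it uses $O(n)$ storage and $O(n)$ operations per solve beyond those of the CP.

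**TABLE 1** Orders of the worst-case bounds. Logarithmic factors due to inner tolerances are omitted in the first two rows.

| Method | Factorizations | Products with $Q$ | CP solves |
|---|---|---|---|
| Path following with PCG | $\sqrt n\,\Lambda$ | $\sqrt{n\kappa}\,\Lambda$ | $\sqrt{n\kappa}\,\Lambda$ |
| Accelerated gradient with IP projections | $\sqrt{n\kappa}\,\Lambda$ | $\sqrt\kappa\,\Lambda$ | $\sqrt{n\kappa}\,\Lambda$ |
| Theorem 7 | $\Lambda$ | $\sqrt\kappa\,\Lambda$ | $(\sqrt n+\sqrt\kappa)\Lambda$ |

The second result removes the term $\sqrt n$ when $M$ is diagonal and a tree decomposition of width $\tau$ is given. A randomized method then uses $O(\sqrt\kappa\,\Lambda)$ products with $Q$ and

$$
\widetilde O\big((n\tau^{\omega-1}+\sqrt\kappa\,n\tau)\Lambda\big)
$$

other operations. No structure is required of $Q$. Up to logarithmic factors, the bound for the whole QP is thus the usual bound for one KKT system solved by PCG. For linear programs it becomes $\widetilde O(n\tau^{\omega-1}\Lambda)$. Both results hold for smooth convex $f$, and they have versions without strong convexity.

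Several ingredients come from earlier work.

- The outer iteration is the accelerated scheme of Auslender and Teboulle.[8] Counting gradients separately from other operations follows Lan and Zhou.[15]
- The inner iteration uses the reflections of Peaceman-Rachford splitting,[16] which has been applied to barrier problems in its ADMM form.[17] Its energy balance is in the spirit of wave digital filters.[18]
- A nonlinear fixed-point equation defined by one frozen inverse, and solved coordinatewise, is the basis of the recent dense algorithm.[11]
- Karmarkar et al.[19] save matrix-vector products by storing a small part of a matrix.
- Detecting changed coordinates with sketches on an elimination tree, over dyadic time intervals, is due to Dong et al.[12]

What is new here is the way the two iterations are coupled. No projection subproblem is solved accurately. The inner iteration only keeps the *sum* of all its residuals bounded, and it continues undisturbed when the gradient changes. A single inequality then yields both the progress of the outer iteration and the total cost of the inner one.

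Section 2 introduces the assumptions and the seed CP, and Section 3 proves this inequality. Section 4 gives an inner iteration that treats the CP as a black box, and Section 5 gives one that works on an elimination tree. The complexity bounds are collected in Section 6, and Section 7 concludes.

We write $\|\cdot\|$ for the 2-norm, $\|v\|_M^2=v^TMv$, $e$ for the vector of ones, and $\mathcal A=\{x:Ax=b\}$. Scalar functions act on vectors componentwise. Operations are arithmetic operations, comparisons, and square roots of real numbers; Section 5 also draws Gaussian samples. The number $\omega\in(2,3]$ is any exponent for which $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. The notation $\widetilde O$ hides logarithmic factors, specified in Theorem 8.

## 2 | CENTERED POINTS AND THE SEED PRECONDITIONER

Assume that (1) has a solution $x^*$, fixed from now on, and put $F(x)=f(x)-f(x^*)$. Let $M$ be a symmetric positive semidefinite matrix such that

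$$
f(x')\le f(x)+\nabla f(x)^T(x'-x)+\tfrac12\|x'-x\|_M^2,\qquad x,x'\in\mathcal A. \tag{3}
$$

For QP, this means that $Q\preceq M$ on the null space of $A$.

We call $x\in\mathcal A$ **$\mu$-centered** if $x>0$ and

$$
F(x)+\mu\sum_{i=1}^n\frac{x_i^*}{x_i}\le 2n\mu . \tag{4}
$$

In particular, $F(x)\le2n\mu$. The condition is weaker than membership in the usual wide neighborhood of the central path. Indeed, suppose that $\nabla f(x)-z\in\operatorname{range}(A^T)$, that $x_iz_i\ge\mu$ for all $i$, and that $x^Tz\le2n\mu$. Convexity gives $F(x)+z^Tx^*\le x^Tz$, and (4) follows.

A **phase** starts from a $\mu$-centered point $x^0$ and an integer $K\ge1$ such that

$$
\|x^0-x^*\|_M^2\le4K^2n\mu . \tag{5}
$$

Its task is to produce a $\mu/2$-centered point. With $X=\operatorname{diag}(x^0)$, it factorizes a single CP, whose $(1,1)$ block is $\mu X^{-2}+M/K$. Note the factor $1/K$, which is absent from (2).

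Within a phase, we replace $f(\cdot)$, $A$, $M$, and $x^*$ by $f(X\,\cdot)/\mu$, $AX$, $XMX/\mu$, and $X^{-1}x^*$. This preserves (3)–(5) and reduces them to the case $x^0=e$, $\mu=1$. Thus, in Sections 3–5,

$$
Ae=b,\qquad F(e)+e^Tx^*\le2n,\qquad \|e-x^*\|_M^2\le4K^2n. \tag{6}
$$

After a diagonal scaling, the seed CP is

$$
B=\begin{bmatrix}E&A^T\\ A&0\end{bmatrix},\qquad E=I+M/K .
$$

Let $P$ be the leading $n\times n$ block of $B^{-1}$, and let $C=2P-I$. Both matrices are symmetric, and a product with either costs one solve with $B$. For every vector $r$,

$$
APr=0,\qquad EPr-r\in\operatorname{range}(A^T). \tag{7}
$$

## 3 | ACCELERATED ITERATIONS WITH A FROZEN CP

It is convenient to index the inner iterations by a time $t\in[0,9K]$, so that the weights in their averages become lengths of intervals. A **control** is a piecewise constant function $a(t)\in\mathbb R^n$. Put $\phi(a)=\sqrt{a^2+2/3}$. On the interval $[k-1,k)$, a vector $w^{(k)}$ specified below determines

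$$
u=\phi(a),\qquad w=Cu+w^{(k)},\qquad x=u+w,\qquad z=u-w,\qquad d=w-a. \tag{8}
$$

We also define

$$
\bar x(t)=\frac{Ke+\int_0^tx}{K+t},\qquad
\sigma(t)=\int_0^td,\qquad
\mathcal E(t)=\int_0^t\big(\|w\|^2-\|a\|^2\big).
$$

**Algorithm 1 (One phase)**

1. Factorize $B$ and set $p_0=e$.
2. For $k=1,\dots,9K$:
   - (a) Set $\tilde x_k=\big[(K+k-1)\bar x(k-1)+p_{k-1}\big]/(K+k)$ and $g_k=\nabla f(\tilde x_k)$.
   - (b) Set $w^{(k)}=e+P\big(M(p_{k-1}-e)/K-e-g_k\big)$.
   - (c) Choose the control on $[k-1,k)$.
   - (d) Set $p_k=\int_{k-1}^kx=w^{(k)}+2P\int_{k-1}^ku$, and update $\bar x$.
3. Return $\bar x(9K)$.

Outside step (c), each outer iteration costs one gradient, one product with $M$, two solves, and $O(n)$ operations. By (7), for $t\in[k-1,k)$,

$$
x(t)\in\mathcal A,\qquad z(t)-g_k-\tfrac1KM\big(x(t)-p_{k-1}\big)\in\operatorname{range}(A^T). \tag{9}
$$

The vectors $\hat x=u+a$ and $\hat z=u-a$ are positive and satisfy

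$$
\hat x_i\hat z_i=2/3,\qquad x=\hat x+d,\qquad z=\hat z-d. \tag{10}
$$

If $d$ vanished, $x$ would therefore solve a projection subproblem with a logarithmic barrier. The next theorem shows that a bound on the integral of $d$ is enough.

**Theorem 1.** *Assume (3) and (6). Consider any control, and any $t\in(0,9K]$ with $\|\sigma(t)\|_\infty\le K$. Then $\bar x(t)$ is strictly feasible and*

$$
\mathcal E(t)\le10nK. \tag{11}
$$

*If $t=9K$ and, in addition, $\mathcal E(t)\ge0$, then $\bar x(t)$ is $\frac12$-centered.*

*Proof.* Define

$$
\Phi_k=(K+k)F(\bar x(k))+\tfrac1{2K}\|p_k-x^*\|_M^2 .
$$

Fix $k$, and write $S=K+k$, $p=p_{k-1}$, and $l(\xi)=f(\tilde x_k)+g_k^T(\xi-\tilde x_k)$. At a time in $[k-1,k)$, let

$$
x^+=\big[(S-1)\bar x(k-1)+x\big]/S .
$$

Then $x^+-\tilde x_k=(x-p)/S$. From (3), $l\le f$, and $S\ge K$, we get

$$
Sf(x^+)\le(S-1)f(\bar x(k-1))+l(x)+\tfrac1{2K}\|x-p\|_M^2 .
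$$

By (9),

$$
l(x)\le f(x^*)+z^T(x-x^*)-\tfrac1K(x-p)^TM(x-x^*).
$$

Combining the two inequalities and completing the square gives

$$
SF(x^+)+\tfrac1{2K}\|x-x^*\|_M^2\le\Phi_{k-1}+z^T(x-x^*). \tag{12}
$$

Integrating (12) over $[k-1,k]$ and applying Jensen's inequality, we obtain

$$
\Phi_k\le\Phi_{k-1}+\int_{k-1}^kz^T(x-x^*).
$$

Now let $t=k-1+\lambda$, with $0<\lambda\le1$. Integrate (12) over $[k-1,t]$, add $(1-\lambda)\Phi_{k-1}$ to both sides, and drop the squared norms on the left. The remaining values of $F$ have total weight $\lambda S+(1-\lambda)(S-1)=K+t$, and the weighted mean of their arguments is $\bar x(t)$. Jensen's inequality and the recursion for $\Phi_k$ yield

$$
(K+t)F(\bar x(t))\le\Phi_0+\int_0^tz^T(x-x^*).
$$

By (6), $\Phi_0\le KF(e)+2nK$. By (8) and (10),

$$
z^Tx=\tfrac23n+\|a\|^2-\|w\|^2,\qquad \int_0^tz=\int_0^t\hat z-\sigma(t).
$$

Moreover, $\sigma(t)^Tx^*\le Ke^Tx^*$. Hence

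$$
(K+t)F(\bar x(t))+x^{*T}\!\int_0^t\hat z+\mathcal E(t)
\le K\big(F(e)+e^Tx^*\big)+2nK+\tfrac23nt\le10nK. \tag{13}
$$

Next, $\bar x(t)\in\mathcal A$ and

$$
(K+t)\bar x(t)=Ke+\sigma(t)+\int_0^t\hat x\ \ge\ \int_0^t\hat x>0. \tag{14}
$$

Thus $\bar x(t)$ is strictly feasible. The first two terms in (13) are then nonnegative, which proves (11).

Finally, let $t=9K$ and $\bar x=\bar x(t)$. The Cauchy-Schwarz inequality gives

$$
\int_0^t\hat x_i\int_0^t\hat z_i\ge\tfrac23(9K)^2=54K^2 .
$$

Together with (14), this implies $\int_0^t\hat z_i\ge5K/\bar x_i$. If $\mathcal E(t)\ge0$, dividing (13) by $10K$ gives $F(\bar x)+\frac12\sum_ix_i^*/\bar x_i\le n$. This is (4) with $\mu=\frac12$. □

It remains to construct controls with $\|\sigma\|_\infty\le K$ and $\mathcal E\ge0$. We shall arrange that every costly event adds a definite amount to $\mathcal E$, so that (11) limits the number of such events. The basic step acts on one coordinate.

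**Lemma 2.** *Let $c>0$ and $q\in\mathbb R$. Suppose that $a_i=q/c$ throughout an interval of length $h\le c$, and put $q'=q+\int d_i$. Then, with all integrals taken over that interval,*

$$
\int(w_i^2-a_i^2)\ \ge\ \frac{q'^2-q^2}{c}+\Big(1-\frac hc\Big)\int d_i^2 .
$$

*Proof.* We have $w_i^2-a_i^2=2a_id_i+d_i^2$ and

$$
\frac{q'^2-q^2}{c}=2a_i\int d_i+\frac1c\Big(\int d_i\Big)^2 .
$$

The claim follows from $(\int d_i)^2\le h\int d_i^2$. □

In both constructions below, coordinate $i$ has a **level** $j_i$ and a **charge** $q_i$, initially zero. The charge accumulates $\int d_i$. A **promotion** increases $j_i$ by one and resets $q_i$ to zero. Thus $\sigma_i$ is the current charge plus the charges discarded at promotions. Coordinates of higher level use a smaller constant $c$ in Lemma 2 and are updated more often. Levels and charges are retained from one outer iteration to the next.

## 4 | CHOICE OF THE CONTROL FOR A GENERAL CP

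Set

$$
T=\lceil\sqrt n/K\rceil,\qquad c_j=\frac{1}{16^{j}\,T},\qquad \theta_j=\frac K{2^{j+1}},\qquad J_j=\{i:j_i\ge j\}.
$$

We maintain $|q_i|\le\theta_{j_i}$ and call coordinate $i$ **saturated** if equality holds. The submatrix $C_{J_1J_1}$ is stored explicitly.

The following procedure constructs a piece of control for the coordinates in $J_j$, while those of lower level are held fixed. Their contribution is included in the argument $r$, so that $w_{J_j}=C_{J_jJ_j}u_{J_j}+r$. The procedure returns the length of the piece and the integral of $u_{J_j}$ over it. The piece itself is never stored.

**Algorithm 2 (Sweep$(j,r)$)**

1. Let $J=J_j$, $J'=J_{j+1}$, and $N=J\setminus J'$. Save $q^0=q_J$, and set $a_N=q_N/c_j$ and $u_N=\phi(a_N)$.
2. If $J'=\emptyset$, set $h=c_j$. Otherwise, call Sweep$(j+1,\ r_{J'}+C_{J'N}u_N)$ up to 16 times, stopping as soon as a call leaves a coordinate of $J'$ saturated. Let $h$ and $v_{J'}$ be the sums of the returned lengths and integrals.
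3. Set $v_N=hu_N$ and $q_N\leftarrow q_N+C_{NJ}v_J+h(r_N-a_N)$.
4. Find the largest $\lambda\in(0,1]$ such that $q^0+\lambda(q_J-q^0)$ satisfies $|q_i|\le\theta_{j_i}$ for all $i\in J$. If $j=0$, also require that a piece of length $\lambda h$ does not pass the end of the current unit interval.
5. Set $q_J\leftarrow q^0+\lambda(q_J-q^0)$ and return $(\lambda h,\lambda v_J)$.

Step 5 compresses the piece in time by the factor $\lambda$. This is legitimate because, within an outer iteration, $w$ depends only on the current value of $a$.

Step (c) of Algorithm 1 repeats Sweep$(0,w^{(k)})$ until time $k$ is reached. After each of these **outer sweeps**, all saturated coordinates are promoted. When a coordinate enters $J_1$, one solve provides its row and column in $C_{J_1J_1}$. No coordinate of $J_j$ is saturated at the start of a call, so step 4 is well defined.

**Theorem 3.** *Assume (3) and (6). With this control, Algorithm 1 returns a $\frac12$-centered point after $O(K+\sqrt n)$ solves with $B$. Apart from the factorization, the solves, the gradients, and the products with $M$, it uses $O(n(K+\sqrt n))$ operations and $O(n)$ storage.*

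*Proof.* We first show that a call at level $j$ has two properties.

(i) Its length is at most $c_j$. It equals $c_j$ unless the call ends with a saturated coordinate or, for $j=0$, at an integer time.

(ii) If it changes the charges from $q$ to $q'$, then for every $i\in J_j$,

$$
\int d_i=q_i'-q_i,\qquad \int(w_i^2-a_i^2)\ge\frac{q_i'^2-q_i^2}{c_{j_i}}. \tag{15}
$$

We use induction from the highest occupied level downward. Property (i) follows from $c_j=16c_{j+1}$ and the maximality of $\lambda$. Relations (15) are preserved by concatenation, so they hold for $i\in J'$ after step 2. They hold for $i\in N$ after step 3, by Lemma 2. Compression multiplies both integrals by $\lambda$, and

$$
\big(q_i+\lambda(q_i'-q_i)\big)^2-q_i^2\le\lambda(q_i'^2-q_i^2).
$$

Hence step 5 preserves (15) as well.

After every outer sweep, we therefore have $\|\sigma\|_\infty\le\sum_j\theta_j\le K$. By (15), $\mathcal E$ is at least the sum of the quantities

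$$
\theta_j^2/c_j=4^{j-1}K^2T
$$

over all promotions made so far, where $j$ is the level being left. In particular, $\mathcal E\ge0$. Exactly $|J_{j+1}|$ coordinates have left level $j$, so (11) gives

$$
\sum_{j\ge1}4^j|J_j|\le\frac{160\,n}{KT}\le160\sqrt n . \tag{16}
$$

Thus there are at most $40\sqrt n$ promotions. By (i), each unit interval contains at most $T+1$ outer sweeps that cause no promotion. The total number of outer sweeps is at most

$$
9K(T+1)+40\sqrt n=O(K+\sqrt n).
$$

The phase therefore terminates, and Theorem 1 shows that its result is $\frac12$-centered.

An outer sweep uses at most two solves, in steps 2 and 3. It makes at most $16^j$ calls at level $j\ge1$, each costing $O(|J_j|^2)$ operations with the stored submatrix. By (16),

$$
\sum_{j\ge1}16^j|J_j|^2\le\Big(\sum_{j\ge1}4^j|J_j|\Big)^2=O(n).
$$

The same estimate bounds the storage. □

## 5 | IMPLEMENTATION ON AN ELIMINATION TREE

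In this section, $M$ is diagonal. The **row graph** of $A$ joins two rows when both have a nonzero in the same column. We assume that a tree decomposition of this graph is given, with $O(n)$ bags of at most $\tau\le m$ rows each. Scaling does not change the graph.

We first put $P$ in a form in which a single coordinate can be changed cheaply. The construction is a version of nested dissection.[20]

**Lemma 4.** *In $\widetilde O(n\tau^{\omega-1})$ operations, one can compute a binary tree of depth $O(\log n)$, whose leaves are the columns of $A$, and matrices $U_\alpha$ indexed by its nodes, such that*

$$
P=E^{-1}-\sum_\alpha U_\alpha^TU_\alpha . \tag{17}
$$

*Each $U_\alpha$ has at most $\tau$ rows and vanishes outside the set $I_\alpha$ of columns below $\alpha$.*

*Proof.* The support of a column is a clique of the row graph, so it lies in a bag. To find one, root the decomposition, take the highest bag containing each row of the support, and choose the deepest of these. Attach the column to that bag as a new leaf, whose own bag is the support. By duplicating bags, make all degrees at most three.

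A tree of this kind with at least two column leaves has an edge with at most two thirds of them on either side. Cut that edge and recurse. The recursion defines the binary tree.

Assign each row to the lowest node $\alpha$ such that $I_\alpha$ contains its support, and let $R_\alpha$ be the set of rows so assigned. Full row rank gives $|R_\alpha|\le|I_\alpha|$. If $\alpha$ is not a leaf, each row of $R_\alpha$ occurs on both sides of the edge cut at $\alpha$. It therefore belongs to the bags at the ends of that edge. Hence $|R_\alpha|\le\min\{\tau,|I_\alpha|\}$. All of this costs $\widetilde O(n\tau)$ operations.

Let $G_\alpha$ consist of the rows $R_\alpha$ of $AE^{-1/2}$. Proceeding upward, and writing $\beta\prec\alpha$ for proper descendants, compute

$$
G_\alpha'=G_\alpha-\sum_{\beta\prec\alpha}(G_\alpha V_\beta^T)V_\beta,\qquad
L_\alpha L_\alpha^T=G_\alpha'G_\alpha'^T,\qquad V_\alpha=L_\alpha^{-1}G_\alpha',
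$$

where $L_\alpha$ is a Cholesky factor. Each $V_\alpha$ vanishes outside $I_\alpha$, and incomparable nodes have disjoint column sets. The rows of all the $V_\alpha$ thus form an orthonormal basis of the row space of $AE^{-1/2}$. Since

$$
P=E^{-1}-E^{-1}A^T(AE^{-1}A^T)^{-1}AE^{-1},
$$

identity (17) holds with $U_\alpha=V_\alpha E^{-1/2}$.

By splitting into square blocks of order $\min\{\tau,|I_\beta|\}$, the products for a pair $\beta\prec\alpha$ cost $O(|I_\beta|\tau^{\omega-1})$. The orthonormalization at $\alpha$ costs $O(|I_\alpha|\tau^{\omega-1})$, because block Cholesky factorization and triangular inversion have the same order of cost as multiplication.[21] Every node has $O(\log n)$ ancestors, and $\sum_\alpha|I_\alpha|=O(n\log n)$. □

In particular, a product with $P$ costs $\widetilde O(n\tau)$ operations.

We now define a control that changes only $\widetilde O(n)$ coordinate values per unit of time. Let $\ell$ be the smallest positive integer with $2^\ell\ge640\,n(\ell+1)^4$, so that $2^\ell=O(n\log^4n)$. Replace the parameters of Section 4 by

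$$
c_j=2^{1-j},\qquad \theta=\frac K{4(\ell+1)^2}.
$$

With these choices,

$$
40nK\le2^\ell\theta^2. \tag{18}
$$

A **dyadic interval** is an interval $[s2^{-j},(s+1)2^{-j}]\subseteq[0,9K]$ with integers $s$ and $0\le j\le\ell$. Initially $a=0$. At a positive multiple $t$ of $2^{-\ell}$, coordinate $i$ is **read** if either of the following holds:

- **Clock.** The time $t$ is a multiple of $2^{-j_i}$.
- **Alarm.** Some dyadic interval $\Delta$ ending at $t$ has $|\int_\Delta d_i|>\theta$.

A read promotes the coordinate if $|q_i|\ge\theta$. In either case, it then sets $a_i=q_i/c_{j_i}$. The value $a_i$ is held until the next read. This rule is deterministic.

**Lemma 5.** *Assume (3) and (6). With this rule, $\|\sigma(t)\|_\infty\le K/2$ and $\mathcal E(t)\ge0$ for all $t$. Moreover,*

$$
\sum_{i:\,j_i\ge1}2^{j_i}\le2^\ell,\qquad
\sum_\Delta\Big\|\int_\Delta d\Big\|^2\le2^\ell\theta^2, \tag{19}
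$$

*where the second sum is over all dyadic intervals of the phase.*

*Proof.* Consider a time $t>0$ such that $\|\sigma(t)\|_\infty\le K$ and no level exceeded $\ell$ before $t$. Up to time $t$, the clock ensures that a coordinate of level $j$ is held for at most $c_j/2$. A promotion to level $j$ discards a charge $q$ with $q^2/c_{j-1}\ge2^{j-2}\theta^2$. Summing Lemma 2 over all holding intervals, and using (11) and (18), gives

$$
\frac{\theta^2}4\sum_{i:\,j_i\ge1}2^{j_i}+\frac12\int_0^t\|d\|^2\le\mathcal E(t)\le\frac{2^\ell\theta^2}4 . \tag{20}
$$

Here the levels may be taken after the reads at time $t$. Hence no level exceeds $\ell$ at time $t$ either. By (20) and the Cauchy-Schwarz inequality, $|\int d_i|\le\theta$ over every subinterval of $[0,t]$ of length at most $2^{-\ell}$.

Immediately after a read, $|q_i|<\theta$. Let $s\in(0,t]$, let $s_0$ be the last read of $i$ before $s$ (or zero), and let $s_1$ be the last multiple of $2^{-\ell}$ before $s$. All coordinates are read at integer times, so $[s_0,s_1]$ splits into at most $2\ell$ dyadic intervals. None of them raised an alarm for $i$. Consequently, $|q_i(s)|\le(2\ell+2)\theta$. There are at most $\ell$ promotions of $i$, so

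$$
|\sigma_i(t)|\le(\ell+1)(2\ell+2)\theta=K/2 .
$$

Since $\sigma$ is continuous and levels change only at multiples of $2^{-\ell}$, there can be no first time at which $\|\sigma\|_\infty$ reaches $K$ or a level exceeds $\ell$. Thus (20) holds throughout the phase. It gives $\mathcal E\ge0$ and the first part of (19). For the second part, apply the Cauchy-Schwarz inequality to each interval:

$$
\sum_\Delta\Big\|\int_\Delta d\Big\|^2\le\sum_{j=0}^\ell2^{-j}\int_0^{9K}\|d\|^2\le2^\ell\theta^2 . \qquad\square
$$

By (19), there are at most $n+2^\ell$ clock reads per unit of time, and at most $2^\ell$ alarms in the whole phase. The remaining task is to find the alarms without inspecting every coordinate. Randomization is used only for this purpose.

**Theorem 6.** *Assume (3) and (6), let $M$ be diagonal, and let a tree decomposition be given as above. For $\delta\in(0,1)$, Algorithm 1 can be implemented so that, with probability at least $1-\delta$, it returns a $\frac12$-centered point after $9K$ gradient evaluations and*

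$$
\widetilde O(n\tau^{\omega-1}+Kn\tau)
$$

*other operations. The hidden factor is a power of $\log(nK/\delta)$.*

*Proof.* By Theorem 1 and Lemma 5, it suffices to simulate the rule above. During outer iteration $k$, (17) gives

$$
d=r-2\sum_\beta U_\beta^T\eta_\beta,\qquad
r=(2E^{-1}-I)u+w^{(k)}-a,\qquad \eta_\beta=U_\beta u. \tag{21}
$$

*Sketches.* Draw a matrix $\Xi\in\mathbb R^{s\times n}$ with independent $N(0,1/s)$ entries. For each fixed vector $v$,

$$
\tfrac12\|v\|\le\|\Xi v\|\le2\|v\| \tag{22}
$$

with probability at least $1-2e^{-\gamma s}$, where $\gamma>0$ is an absolute constant. This is the chi-square tail estimate used in the Johnson-Lindenstrauss lemma.[22]

Consider the vectors $\int_\Delta d$ restricted to the sets $I_\alpha$, along the trajectory prescribed by the deterministic rule. There are $O(K2^\ell n)$ of them, and they do not depend on $\Xi$. For a suitable $s=O(\log(nK/\delta))$, they all satisfy (22) with probability at least $1-\delta$. We work on this event.

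Let $\Xi_\alpha$ be $\Xi$ with the columns outside $I_\alpha$ set to zero. Precompute $W_{\alpha\beta}=\Xi_\alpha U_\beta^T$ for all pairs $\alpha\preceq\beta$. This costs $\widetilde O(n\tau)$ operations. From (21),

$$
\Xi_\alpha d=\zeta_\alpha-2\sum_{\beta\succ\alpha}W_{\alpha\beta}\eta_\beta,\qquad
\zeta_\alpha=\Xi_\alpha r-2\sum_{\beta\preceq\alpha}W_{\beta\beta}\eta_\beta. \tag{23}
$$

*Updates.* We maintain $u$, $r$, and all the vectors $\eta_\alpha$ and $\zeta_\alpha$. They are computed afresh at each integer time, in $\widetilde O(n\tau)$ operations. A change of $a_i$ affects only $u_i$, $r_i$, and the vectors $\eta_\alpha,\zeta_\alpha$ on the path from leaf $i$ to the root. It therefore costs $\widetilde O(\tau)$ operations.

Each maintained scalar is piecewise constant in time. At each of its breakpoints, we record its new value and its integral so far. Its integral over any past interval is then available by binary search. By (21) and (23), both $\int d_i$ and $\Xi_\alpha\int d$ can be evaluated over any elapsed part of the current unit interval in $\widetilde O(\tau)$ operations. In particular, this is the cost of a read. Clock reads are scheduled by keeping a list of the coordinates of each level.

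*Alarms.* At the end of each dyadic interval $\Delta$, search the tree from its root. Descend from $\alpha$ to its children if $\|\Xi_\alpha\int_\Delta d\|\ge\theta/2$. At every leaf reached, test the alarm condition exactly.

If the simulation has been correct so far, (22) shows that every leaf with an alarm is reached. By induction, the simulation follows the prescribed trajectory. Also by (22), the search descends from $\alpha$ only if the restriction of $\int_\Delta d$ to $I_\alpha$ has norm at least $\theta/4$. Nodes of equal depth have disjoint column sets, so the search visits

$$
O\Big(1+\theta^{-2}\Big\|\int_\Delta d\Big\|^2\log n\Big)
$$

nodes. There are $O(K2^\ell)$ dyadic intervals. By (19), all searches together visit $\widetilde O(Kn)$ nodes, and there are $\widetilde O(Kn)$ reads. Each visit or read costs $\widetilde O(\tau)$ operations.

Adding the cost of Lemma 4 and of steps (a), (b), and (d) of Algorithm 1 completes the proof. □

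## 6 | COMPLEXITY RESULTS

We return to the original variables. Suppose that a $\mu_0$-centered point is given, and let

$$
0<\varepsilon<2n\mu_0,\qquad \Lambda=\lceil\log_2(2n\mu_0/\varepsilon)\rceil .
$$

We assume one of the following conditions, with a known constant, for all feasible $x$ such that $F(x)\le2n\mu_0$.

- **(G)** $\|x-x^*\|_M^2\le2\kappa F(x)$, where $\kappa\ge1$. In this case, set $\Gamma=\sqrt\kappa\,\Lambda$.
- **(D)** $\|x-x^*\|_M\le D$, where $D>0$. In this case, set $\Gamma=\Lambda+D/\sqrt\varepsilon$.

For QP, every feasible $x$ satisfies $F(x)\ge\frac12\|x-x^*\|_Q^2$. Hence (G) holds whenever $M\preceq\kappa Q$ on the null space of $A$. Condition (D) covers objectives without such growth.

**Theorem 7.** *Assume (3) and either (G) or (D), and let a $\mu_0$-centered point be given. A deterministic algorithm finds a strictly feasible $x$ with $f(x)-f(x^*)\le\varepsilon$ using*

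1. *$\Lambda$ factorizations of CPs whose $(1,1)$ block is a positive diagonal matrix plus a multiple of $M$;*
2. *$O(\Gamma)$ evaluations of $\nabla f$ and products with $M$;*
3. *$O(\Gamma+\sqrt n\,\Lambda)$ CP solves.*

*It uses $O(n)$ further operations per solve and $O(n)$ further storage.*

*Proof.* Run $\Lambda$ phases, with $\mu=\mu_0,\mu_0/2,\dots$. Each starts from a point with $F\le2n\mu$. Condition (5) is satisfied by $K=\lceil\sqrt\kappa\rceil$ under (G), and by $K=\lceil D/(2\sqrt{n\mu})\rceil$ under (D). Every phase has $2n\mu>\varepsilon$, so in the second case the values of $K$ sum to at most $\Lambda+3D/\sqrt\varepsilon$. In both cases their sum is $O(\Gamma)$. Theorem 3 gives the counts. The last point satisfies $F\le2n\mu_02^{-\Lambda}\le\varepsilon$. □

**Theorem 8.** *Under the assumptions of Theorem 7, let $M$ be diagonal. Suppose that a tree decomposition of the row graph of $A$ is given, with $O(n)$ bags of size at most $\tau$. For $\delta\in(0,1)$, a randomized algorithm finds such a point with probability at least $1-\delta$, using $O(\Gamma)$ evaluations of $\nabla f$ and*

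$$
\widetilde O\big(n\tau^{\omega-1}\Lambda+n\tau\,\Gamma\big)
$$

*other operations. The hidden factor is a power of $\log(n\Gamma/\delta)$. In particular, linear programs and convex QPs with diagonal $Q$ require $\widetilde O(n\tau^{\omega-1}\Lambda)$ operations in total.*

*Proof.* Use the same phases, and apply Theorem 6 with failure probability $\delta/\Lambda$ in each. For the last statement, take $M=Q$, with $Q=0$ for a linear program. Then (G) holds with $\kappa=1$, and a gradient costs $O(n)$ operations. □

A centered point can be obtained from bounds on the solution by the usual penalty device. Suppose that $f$ is quadratic with $M/\kappa\preceq Q\preceq M$ on all of $\mathbb R^n$. Write the optimality conditions as $\nabla f(x^*)=A^Ty^*+z^*$, with $z^*\ge0$ and $z^{*T}x^*=0$. Choose positive numbers

$$
\rho\ge\|x^*\|_\infty,\qquad \Upsilon\ge2\max_i|r_iy_i^*|,\qquad\text{where } r=b-\rho Ae,
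$$

and consider

$$
\text{minimize } f(x)+\Upsilon e^T\xi\quad\text{subject to } Ax+\operatorname{diag}(r)\xi=b,\ \ x,\xi\ge0 .
$$

Every feasible pair satisfies

$$
f(x)+\Upsilon e^T\xi-f(x^*)\ \ge\ \tfrac12\|x-x^*\|_Q^2+\tfrac\Upsilon2e^T\xi .
$$

Thus $(x^*,0)$ is a solution, and (3) and (G) hold with $M$ padded by zeros. The row graph is unchanged. The point $(\rho e,e)$ is $\mu_0$-centered as soon as $n\mu_0$ bounds its objective error. The algorithms then return $x>0$ with

$$
f(x)\le f(x^*)+\varepsilon,\qquad \|Ax-b\|_1\le2\|r\|_\infty\,\varepsilon/\Upsilon .
$$

The bounds $\rho$ and $\Upsilon$ enter the complexity only through $\Lambda$, that is, logarithmically.

## 7 | CONCLUSIONS

One factorization of a seed CP suffices to halve the bound on the objective error, even though the Hessian is available only through products. This gives a recomputation rule with a guarantee, of the kind left open by Bergamaschi et al.,[5] although for a different outer iteration. The costs due to the inequality constraints and to the conditioning of the Hessian add, because the residuals of all the projection subproblems are controlled together. With a diagonal $M$ and a tree decomposition of the constraints, the bound for the whole problem matches, up to logarithmic factors, the usual bound for one KKT system.

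Theorem 7 allows any $M$ that satisfies its assumptions. In particular, $M$ may be a suitably scaled BFGS-like correction of a diagonal matrix. Such a correction only has to approximate $Q$, so it can be computed once for all phases.

The results have limitations. They concern exact arithmetic and primal accuracy, and they require a bound on $\kappa$ or $D$. The constants are large, and we make no claim about practical speed. The bound in Theorem 8 depends on the largest separator rather than on the actual fill, so it can exceed the cost of a factorization when separator sizes vary widely. A rounding error analysis, and a version that adapts to the spectrum of $Q$ as PCG does, remain open.

## REFERENCES

1. Lukšan L, Vlček J. Indefinitely preconditioned inexact Newton method for large sparse equality constrained nonlinear programming problems. Numer Linear Algebra Appl. 1998;5(3):219–247.
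2. Keller C, Gould NIM, Wathen AJ. Constraint preconditioning for indefinite linear systems. SIAM J Matrix Anal Appl. 2000;21:1300–1317.
3. Monteiro RDC, Adler I. Interior path following primal-dual algorithms. Part II: Convex quadratic programming. Math Program. 1989;44:43–66.
4. Bellavia S, De Simone V, di Serafino D, Morini B. Updating constraint preconditioners for KKT systems in quadratic programming via low-rank corrections. SIAM J Optim. 2015;25(3):1787–1808.
5. Bergamaschi L, De Simone V, di Serafino D, Martínez A. BFGS-like updates of constraint preconditioners for sequences of KKT linear systems in quadratic programming. Numer Linear Algebra Appl. 2018;e2144.
6. Arrizabalaga J, Manchester Z. Implicit primal-dual interior-point methods for quadratic programming. arXiv:2604.00364; 2026.
7. Pereira GB, Goulart PJ. A unified view of operator splitting and interior-point methods. arXiv:2611.31084; 2026.
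8. Auslender A, Teboulle M. Interior gradient and proximal methods for convex and conic optimization. SIAM J Optim. 2006;16(3):697–725.
9. Nemirovski AS, Yudin DB. Problem complexity and method efficiency in optimization. Chichester: Wiley; 1983.
10. Cohen MB, Lee YT, Song Z. Solving linear programs in the current matrix multiplication time. J ACM. 2021;68(1):Article 3.
11. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403; 2026.
12. Dong S, Lee YT, Ye G. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. Proceedings of the 53rd ACM Symposium on Theory of Computing; 2021.
13. Gu Y, Song Z. A faster small treewidth SDP solver. arXiv:2211.06033; 2022.
14. Gu Y, Song Z, Zhang L. A nearly-linear time algorithm for structured support vector machines. arXiv:2307.07735v1; 2023.
15. Lan G, Zhou Y. Conditional gradient sliding for convex optimization. SIAM J Optim. 2016;26(2):1379–1409.
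16. Lions PL, Mercier B. Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal. 1979;16(6):964–979.
17. Lin T, Ma S, Ye Y, Zhang S. An ADMM-based interior-point method for large-scale linear programming. Optim Methods Softw. 2021;36(2–3):389–424.
18. Fettweis A. Wave digital filters: Theory and practice. Proc IEEE. 1986;74(2):270–327.
19. Karmarkar I, O'Carroll L, Sidford A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347; 2026.
20. George A. Nested dissection of a regular finite element mesh. SIAM J Numer Anal. 1973;10(2):345–363.
21. Bunch JR, Hopcroft JE. Triangular factorization and inversion by fast matrix multiplication. Math Comp. 1974;28:231–236.
22. Dasgupta S, Gupta A. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct Algorithms. 2003;22(1):60–65.
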